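# Existence and non-existence for vector-valued integral functionals of linear growth under Cellina's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L:\mathbb R^{N\times n}\to\mathbb R$ be convex with linear growth, let $\Omega$ be a bounded Lipschitz domain and let $\varphi$ be Lipschitz. We study the problem

$$\inf\Big\{F(u)=\int_\Omega L(\nabla u)\,dx:\ u\in\varphi+W^{1,1}_0(\Omega,\mathbb R^N)\Big\}\tag{P}$$

under Cellina's growth assumption (GA), the substitute for superlinearity in the theory of single integrals. We prove that limits of minimizing sequences always take the boundary datum. They solve (P) if $L$ also satisfies any one of three further conditions, for instance $|D^2L(\xi)|\le\Lambda/|\xi|$. We then show that (GA) alone does not give existence: for all $n\ge2$ and $N\ge8$ there is such an $L$ for which (P) has no solution, with $\Omega$ a ball and $\varphi$ smooth.

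**Mathematics Subject Classification.** 49J10, 49J45, 49N60.

**Keywords and phrases.** Existence, non-coercive, linear growth, systems, calculus of variations.

## 1. Introduction

This paper deals with the existence of minimizers for

$$\inf\Big\{F(u)=\int_\Omega L(\nabla u)\,dx:\ u\in\varphi+W^{1,1}_0(\Omega,\mathbb R^N)\Big\},\tag{P}$$

where $\Omega\subset\mathbb R^n$ and $L$ is convex. For superlinear $L$ the direct method applies. If $L$ grows linearly, the limit of a minimizing sequence may detach from the boundary datum, and its derivative may have a singular part inside $\Omega$.

For single integrals $\int L(y,y')\,dt$, with $y$ valued in $\mathbb R^N$, superlinearity can be replaced by a condition called (GA). For a smooth convex integrand it says that the energy $\xi\cdot\nabla_\xi L-L$ diverges as $|\xi|\to\infty$. Cellina [7] and Mariconda and Treu [14] used it to prove relaxation and Lipschitz regularity. Cellina and Ferriero [8] used it to prove existence; see also Clarke [10] and Crasta [11]. These results hold for every $N$ and need no symmetry. We ask whether (GA) plays the same role for multiple integrals.

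For smooth radial integrands and $N=1$ the answer is positive. Cellina and Staicu [9] and Beck, Bulíček and Maringová [2] showed, under some conditions on the second derivative, that (GA) characterizes solvability for all smooth domains and data. The method of barriers used in that setting is not available for general systems.

For $N>1$, interior Sobolev regularity has been obtained from ellipticity conditions $D^2L(\xi)\ge c(1+|\xi|)^{-\mu}$; see [3, 4, 5], and [13] for the sharp range of $\mu$. Attainment of the boundary datum has been obtained from convexity conditions on $\partial\Omega$ [6, 15]. For systems, Meyer [15] also needs a quasi-isotropy assumption, and he gives counterexamples without it.

In Section 3 we assume linear growth and (GA). We prove that, for all $n\ge2$ and $N\ge1$, Lipschitz data are attained on every bounded Lipschitz domain. We also prove that (P) has a solution in each of the following cases:

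- $|D^2L(\xi)|\le\Lambda/|\xi|$;
- the subgradients of $L$ approach the boundary of their range at a non-integrable rate, which holds for every radial integrand satisfying (GA) and persists when a convex function is added;
- the energy diverges faster than $|\xi|^{1/2}$.

None of these requires symmetry, strict convexity or a curvature condition on $\partial\Omega$.

In Section 4 we show that some additional hypothesis is unavoidable. For $n\ge2$ and $N\ge8$ we construct a convex integrand of linear growth that satisfies (GA), and a smooth datum on a ball, for which (P) has no solution because of an interior jump. Thus, for systems, (GA) always prevents concentration at the boundary but does not always prevent it in the interior.

We only treat integrands depending on the gradient. We do not claim that the three conditions or the value $N=8$ are optimal, or that the integrand of Section 4 is smooth.

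## 2. Notation and preliminary results

We write $\mathbb M=\mathbb R^{N\times n}$, with Euclidean norm $|\cdot|$ and scalar product "$\cdot$". Throughout, $n\ge2$, $\Omega$ is a bounded Lipschitz domain, and $\varphi:\mathbb R^n\to\mathbb R^N$ is Lipschitz. Competitors for (P) and their limits are extended by $\varphi$ outside $\Omega$. The divergence of a matrix field is taken row by row.

The function $L:\mathbb M\to\mathbb R$ is convex and has *linear growth*: for some $\alpha,\beta>0$,

$$\alpha|\xi|-\beta\le L(\xi)\le\beta(1+|\xi|).\tag{2.1}$$

In particular $L$ is Lipschitz. In Sections 2 and 3 we normalize $L(0)=0$, so that the polar $L^*$ is non-negative. The set $U=\{L^*<\infty\}$ is convex and bounded, and has non-empty interior. Its support function is the recession function $L^\infty$. For $\tau\in U$ we put

$$\delta(\tau)=\operatorname{dist}(\tau,\partial U)=\min_{|\theta|=1}\big(L^\infty(\theta)-\tau\cdot\theta\big),\qquad D(\xi,\tau)=L(\xi)+L^*(\tau)-\tau\cdot\xi .$$

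Then $D\ge0$, with equality exactly when $\tau\in\partial L(\xi)$, or equivalently $\xi\in\partial L^*(\tau)$. Moreover $D$ is Lipschitz in $\xi$, uniformly in $\tau$.

**Growth assumption (GA)** [7, 14]. There is a selection $\tau(\xi)\in\partial L(\xi)$ with

$$\lim_{|\xi|\to\infty}\big(\tau(\xi)\cdot\xi-L(\xi)\big)=+\infty .$$

The expression in parentheses equals $L^*(\tau(\xi))$.

**Lemma 2.1.** *$L$ satisfies (GA) if and only if $U$ is open. In that case, for every $t>0$ there is $c_t>0$ such that*

$$1\le\frac{\delta(\tau)}{c_t}+\frac{L^*(\tau)}{t}\qquad\text{for all }\tau\in U.\tag{2.2}$$

*Proof.* If $U$ is open, each set $\{L^*\le t\}$ is a compact subset of $U$. On it $\delta$ has a positive lower bound and $\partial L^*$ is bounded. The first fact gives (2.2) and the second gives (GA).

Conversely, let $\tau\in U\cap\partial U$ and let $\theta$ be an outer unit normal to $U$ at $\tau$. For every $t>0$,

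$$L^*(\tau)\ge L^*(\tau(t\theta))+t\theta\cdot(\tau-\tau(t\theta))\ge L^*(\tau(t\theta)),$$

so (GA) fails. $\square$

Let $m$ be the infimum in (P). We use the following case of Fenchel duality.

**Theorem 2.2** ([12], Th. III.4.1 and Prop. IX.2.1). *There is $\sigma\in L^\infty(\Omega,\mathbb M)$ such that $\operatorname{div}\sigma=0$, $E:=L^*(\sigma)\in L^1(\Omega)$ and $m=\int_\Omega(\sigma\cdot\nabla\varphi-E)\,dx$. Consequently*

$$F(v)-m=\int_\Omega D(\nabla v,\sigma)\,dx\qquad\text{for all }v\in\varphi+W^{1,1}_0(\Omega,\mathbb R^N).\tag{2.3}$$

A *generalized minimizer* is an $L^1$ limit $u$ of a minimizing sequence. By (2.1) generalized minimizers exist and belong to $BV_{loc}(\mathbb R^n,\mathbb R^N)$. We write $Du=\nabla u\,dx+\theta|D^su|$. On $\partial\Omega$ one has $|D^su|=|u-\varphi|\mathcal H^{n-1}$, where $u$ stands for the inner trace. We recall three classical facts.

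**Theorem 2.3.**

i) ([1], Th. 2.34) *If $u_j\to u$ in $L^1_{loc}$, with $(u_j)$ bounded in $W^{1,1}_{loc}$, and $0\le\eta\in C_c(\mathbb R^n)$, then*
$$\int\eta L(\nabla u)\,dx+\int\eta L^\infty(\theta)\,d|D^su|\le\liminf_j\int\eta L(\nabla u_j)\,dx .$$

ii) ([1], Th. 2.56 and Lemma 3.76) *If $u\in BV_{loc}$, then $\sup_{0<r\le1}r^{1-n}|Du|(B(x,r))<\infty$ for $|Du|$-a.e. $x$.*

iii) [16] *If a measure $\mu$ satisfies $\mu(B(x,r))\le Cr^{n-1}$ for all balls, then $\int|g|\,d\mu\le C'|Dg|(\mathbb R^n)$ for all continuous $g\in BV(\mathbb R^n)$ with compact support.*

## 3. Existence

We consider three conditions on $L$.

**(H1)** $L\in C^2(\mathbb M\setminus\{0\})$ and $|D^2L(\xi)|\le\Lambda/|\xi|$ for some $\Lambda$.

**(H2)** $\int_0^\infty g(t)\,dt=\infty$, where $g(t)=\min\{\delta(\tau):\tau\in\partial L(\xi),\ |\xi|\le t\}$.

**(H3)** $|\xi|^{-1/2}\big(\tau(\xi)\cdot\xi-L(\xi)\big)\to+\infty$ as $|\xi|\to\infty$.

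**Theorem 3.1.** *Let $L$ be convex and satisfy (2.1) and (GA). Let $\Omega$ be a bounded Lipschitz domain, let $\varphi$ be Lipschitz, and let $u$ be a generalized minimizer of (P).*

i) *The trace of $u$ on $\partial\Omega$ is $\varphi$.*

ii) *If one of (H1), (H2), (H3) holds, then $u\in\varphi+W_0^{1,1}(\Omega,\mathbb R^N)$ and $u$ solves (P).*

**Remark 3.2.** Suppose that $L(\xi)=l(\|\xi\|)+L_1(\xi)$, where $\|\cdot\|$ is any norm, $L_1$ is convex, and $l$ is convex and non-decreasing with $tl'_+(t)-l(t)\to\infty$. Then (H2) holds. Indeed subdifferentials add, and $U$ contains the sum of the domains of the two polars. Hence $g(t)\ge c\,(l'_+(\infty)-l'_+(Ct))$, while

$$\int_0^t\big(l_+'(\infty)-l'_+(s)\big)\,ds\ \ge\ tl'_+(t)-l(t)+l(0)\to\infty .$$

The idea of the proof is the following. Moving a minimizing sequence by a distance $h$ costs $O(h)$. By (2.3), this forces $\sigma$ to lie within $O(h)$ of $\partial U$, on average, at distance $h$ from the singular part of $Du$. By (GA), the energy $E$ must be large there. It remains to bound $E$ from above. Near $\partial\Omega$ the bound comes from the strip that the displacement leaves free, in the spirit of Rellich's identity. In the interior it comes from (H1), (H2) or (H3). Translation estimates for the dual solution are classical for smooth elliptic integrands; see [5].

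Fix a minimizing sequence $u_j\to u$ and put $\varepsilon_j=F(u_j)-m$. Let $\omega$ be an open ball and let $\chi\in C_c^\infty(\mathbb R^n,[0,1])$ equal $1$ on $\omega$. Set $\Phi_z(x)=x+\chi(x)z$. We call $z\in\mathbb R^n$ *admissible* if $|z|\le1$, $|z|\,\|\nabla\chi\|_\infty\le1/2$ and $\Phi_z(\Omega)\subset\Omega$. In this case $\Phi_z$ is a diffeomorphism of $\mathbb R^n$. If $\operatorname{supp}\chi\subset\Omega$, every $z$ satisfying the two size conditions is admissible.

**Lemma 3.3.** *There is $C$ such that, for all $j$ and all admissible $z$,*

$$\int_{\omega\cap(\Omega-z)}D\big(\nabla u_j(x),\sigma(x+z)\big)\,dx\le2\varepsilon_j+C|z|^\kappa\tag{3.1}$$

*with $\kappa=1$. If $\operatorname{supp}\chi\subset\Omega$ and (H1) holds, one can take $\kappa=2$.*

*Proof.* By (2.3) we may assume $z\neq0$. Let $v_z=u_j\circ\Phi_z^{-1}$. Since $\nabla v_z(x+z)=\nabla u_j(x)$ for $x\in\omega$, it suffices to bound $\int_\Omega D(\nabla v_z,\sigma)$. A change of variables gives

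$$\int_{\Phi_z(\Omega)}L(\nabla v_z)\,dx=\int_\Omega L\big(\nabla u_j\,(I+z\otimes\nabla\chi)^{-1}\big)(1+z\cdot\nabla\chi)\,dx.\tag{3.2}$$

This is at most $F(u_j)+C|z|$, because $L$ is Lipschitz and $(\nabla u_j)$ is bounded in $L^1(\Omega)$. The set $\Omega\setminus\Phi_z(\Omega)$ has measure $O(|z|)$, and on it $v_z=\varphi\circ\Phi_z^{-1}$ has bounded gradient. Hence $F(v_z)\le F(u_j)+C|z|$.

To restore the boundary datum, set

$$\tilde v=v_z+\Big(1-\frac{\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)}{|z|}\Big)^+\big(\varphi-\varphi\circ\Phi_z^{-1}\big).$$

Then $\tilde v=\varphi$ outside $\Omega$, so $\tilde v\in\varphi+W^{1,1}_0$. The added term has bounded gradient, and in $\Omega$ it is supported in a set of measure $O(|z|)$. Thus $\|\nabla\tilde v-\nabla v_z\|_{L^1(\Omega)}\le C|z|$. Applying (2.3) to $\tilde v$ gives (3.1) with $\kappa=1$.

Now let $\operatorname{supp}\chi\subset\Omega$ and assume (H1). Both $v_z$ and $v_{-z}$ are competitors, and (3.2) computes their energies. Put $\xi=\nabla u_j$, $\eta=\xi(z\otimes\nabla\chi)$ and $t=z\cdot\nabla\chi$, so that $|\eta|\le|\xi|/2$. Up to an error $O(|z|^2|\xi|)$, the two integrands add up to

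$$L(\xi-\eta)+L(\xi+\eta)+t\big(L(\xi-\eta)-L(\xi+\eta)\big)\le2L(\xi)+C|z|^2|\xi|.$$

So $F(v_z)+F(v_{-z})\le2F(u_j)+C|z|^2$. Since $F(v_{-z})\ge m$, we get $F(v_z)-m\le2\varepsilon_j+C|z|^2$, and (2.3) concludes the proof. $\square$

**Lemma 3.4.** *Let $B$ be a closed ball of admissible vectors, and let $\omega_B=\{x\in\omega:x+B\subset\Omega\}$. Then*

$$\int_{\omega_B}\frac1{|B|}\int_B\delta(\sigma(x+z))\,dz\,d|D^su|(x)\le C\max_{z\in B}|z|.\tag{3.3}$$

*If $\operatorname{supp}\chi\subset\Omega$, then for all small $z$, with $\kappa$ as in Lemma 3.3,*

$$\int_\omega D\big(\nabla u(x),\sigma(x+z)\big)\,dx\le C|z|^\kappa.\tag{3.4}$$

*In particular $\sigma\in\partial L(\nabla u)$ a.e. in $\Omega$.*

*Proof.* Let $\sigma_B(x)$ and $E_B(x)$ be the means of $\sigma$ and $E$ over $x+B$. They are continuous on the open set $\omega_B$. The mean of $D(\xi,\sigma(x+z))$ over $z\in B$ is the non-negative function $L(\xi)+E_B(x)-\sigma_B(x)\cdot\xi$.

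Average (3.1) over $B$ and insert a cut-off $\eta\in C_c(\omega_B,[0,1])$. Let $j\to\infty$, using Theorem 2.3 i) for the first term and the weak\* convergence of $\nabla u_j\,dx$ to $Du$ for the last one. Then let $\eta\uparrow1$. We obtain

$$\int_{\omega_B}\big(L(\nabla u)+E_B-\sigma_B\cdot\nabla u\big)dx+\int_{\omega_B}\big(L^\infty(\theta)-\sigma_B\cdot\theta\big)d|D^su|\le C\max_{z\in B}|z|^\kappa .$$

Both integrands are non-negative, and $L^\infty(\theta)-\tau\cdot\theta\ge\delta(\tau)$. This gives (3.3). Shrinking $B$ to its centre and using Fatou's lemma gives (3.4). The last assertion is (3.4) with $z=0$. $\square$

*Proof of Theorem 3.1.* For a finite measure $\mu$ and a ball $B$ we write $\mu_B=\mu*(|B|^{-1}1_B)$. This measure is absolutely continuous and has the same mass as $\mu$.

*Proof of i).* Fix $x_0\in\partial\Omega$. There are a neighbourhood $V$ of $x_0$, a unit vector $e$ and $c\in(0,1)$ such that, for small $h>0$ and $z\in B:=\overline B(he,ch)$,

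$$(V\cap\overline\Omega)+z\subset\Omega,\qquad(V\cap\partial\Omega)-z\subset\mathbb R^n\setminus\overline\Omega .$$

Take $\omega$ centred at $x_0$ and $\chi$ supported in $V$. For small $h$ these vectors $z$ are admissible. Let $\omega'$ be the ball concentric with $\omega$ of half the radius. Let $\mu$ be the restriction of $\min\{1,|u-\varphi|\}\mathcal H^{n-1}$ to $\omega'\cap\partial\Omega$. Since $\mu\le|D^su|$, (3.3) gives

$$\int\delta(\sigma)\,d\mu_B\le Ch .$$

The strip $\Sigma_h=\{x\in\Omega:x-2he\in\omega\setminus\overline\Omega\}$ has measure $O(h)$. Apply (3.1) with $z=2he$, keep only the part of the integral outside $\overline\Omega$, and let $j\to\infty$. There $\nabla u_j=\nabla\varphi$ is bounded, so $\int_{\Sigma_h}E\,dx\le Ch$.

The measure $\mu_B$ is concentrated on $\Sigma_h$ and has density at most $C/h$. Hence $\int E\,d\mu_B\le C$. By (2.2),

$$\mu(\mathbb R^n)\le\frac{Ch}{c_t}+\frac Ct .\tag{3.5}$$

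Letting $h\to0$ and then $t\to\infty$ gives $\mu=0$. This proves i).

*Proof of ii).* Suppose that $|D^su|(\Omega)>0$. By Theorem 2.3 ii) there are a ball $\omega\Subset\Omega$ and a compact set $K\subset\omega$ such that $|D^su|(K)>0$ and

$$|Du|(B(x,r))\le Cr^{n-1}\qquad(x\in K,\ 0<r\le1).\tag{3.6}$$

Choose $\chi$ supported in $\Omega$. Let $\mu$ be the restriction of $|D^su|$ to $K$, and let $B=\overline B(0,h)$ with $h$ small. By (3.6), $\mu(B(x,r))\le Cr^{n-1}$ for all balls, so $\mu_B$ has density at most $C/h$. By (3.3), $\int\delta(\sigma)\,d\mu_B\le Ch$. Chebyshev's inequality gives constants $c_1,C_1>0$ such that, for all small $h$,

$$A_h=\{x:\operatorname{dist}(x,K)\le h,\ \delta(\sigma(x))\le C_1h\}\quad\text{satisfies}\quad|A_h|\ge c_1h.\tag{3.7}$$

We derive a contradiction from each hypothesis.

*Assume (H1).* Write $\xi=\nabla u(x)$, $\tau=\sigma(x)\in\partial L(\xi)$ and $\tau'=\sigma(x+z)$. For $0<\lambda\le1/2$ we have $L^*(\tau')\ge(1\pm\lambda)\tau'\cdot\xi-L((1\pm\lambda)\xi)$. With Taylor's formula this gives

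$$D(\xi,\tau')\ge\lambda|(\tau'-\tau)\cdot\xi|-C\lambda^2|\xi| .$$

Also $L^*(\tau')-L^*(\tau)=D(\xi,\tau')+(\tau'-\tau)\cdot\xi$. Choosing $\lambda=|z|$ and using (3.4) with $\kappa=2$, we obtain

$$\int_\omega|E(x+z)-E(x)|\,dx\le C|z| .$$

Thus $E\in BV(\omega)$. Let $\eta\in C_c^\infty(\omega)$ equal $1$ near $K$. Theorem 2.3 iii), applied to $(\eta E)*(|B|^{-1}1_B)$, gives $\int E\,d\mu_B\le C$. So (3.5) holds and $\mu=0$, a contradiction.

*Assume (H2).* Since $U$ is open, $g$ is positive. It is non-increasing and tends to $0$. For large $t$, define $h$ by $2C_1h=g(t)$. Almost everywhere on $A_h$ we have $\sigma\in\partial L(\nabla u)$ and $\delta(\sigma)<g(t)$, hence $|\nabla u|>t$. By (3.7),

$$|\{x\in\Omega:|\nabla u(x)|>t\}|\ge c\,g(t).$$

Integration in $t$ contradicts $\nabla u\in L^1(\Omega)$.

*Assume (H3).* Given $\tau\in U$, choose a unit $\theta$ with $L^\infty(\theta)-\tau\cdot\theta=\delta(\tau)$, and put $t=1/\delta(\tau)$. Then

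$$L^*(\tau)\ge L^*(\tau(t\theta))+t\theta\cdot(\tau-\tau(t\theta))\ge L^*(\tau(t\theta))-1 .$$

Hence $\delta(\tau)^{1/2}L^*(\tau)\to\infty$ as $\delta(\tau)\to0$. It follows that $h^{1/2}\operatorname{ess\,inf}_{A_h}E\to\infty$ as $h\to0$.

On the other hand,

$$E(x)\le D\big(\nabla u(x-z),\sigma(x)\big)+C|\nabla u(x-z)| .$$

Average this over $|z|\le h^{1/2}$ and integrate over $A_h$. By (3.4), (3.6) and (3.7),

$$\int_{A_h}E\,dx\le Ch^{1/2}+C|A_h|h^{-1/2}\le C|A_h|h^{-1/2},$$

a contradiction.

Together with i), this shows that $D^su=0$ on $\mathbb R^n$. Hence $u\in\varphi+W^{1,1}_0$. Since $D(\nabla u,\sigma)=0$ a.e., (2.3) gives $F(u)=m$. $\square$

## 4. Non-existence of the minima of (P)

We now show that part ii) of Theorem 3.1 fails under (GA) alone.

**Theorem 4.1.** *Let $n\ge2$ and $N\ge8$. There are a convex function $L:\mathbb R^{N\times n}\to\mathbb R$ satisfying (2.1) and (GA), a ball $\Omega$, and $\varphi\in C_c^\infty(\mathbb R^n,\mathbb R^N)$ such that (P) has no solution.*

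As in the examples of Šverák and Yan [19] and of Mooney and Savin [17], we construct the singular map first and the integrand afterwards.

Points of $\mathbb R^n$ are now written $p=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, and $e=e_n$. Put

$$\Gamma=[-1,1]^{n-1}\times\{0\},\qquad B_0=[-2,2]^{n-1}\times[-1,1].$$

Let $\Omega$ be an open ball centred at $0$ that contains $B_0$, and let $X=\overline\Omega\setminus\Gamma$. For functions $u,\sigma,E$ on $X$, with values in $\mathbb R^N$, $\mathbb M$ and $\mathbb R$, define the *gap*

$$\Delta(p,q)=E(q)-E(p)-\nabla u(p)\cdot\big(\sigma(q)-\sigma(p)\big).$$

It must be non-negative if $E=L^*(\sigma)$ and $\nabla u\in\partial L^*(\sigma)$. We denote the rows of $\sigma$ by $\sigma^i$.

**Proposition 4.2.** *There are $u\in C^\infty(X,\mathbb R^N)$, a bounded $\sigma\in C(X,\mathbb M)$ with $\operatorname{div}\sigma=0$ in $\mathcal D'(\Omega)$, and $E\in C(X)$ with the following properties.*

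a) *$E\ge1$, and $E(p)\to\infty$ as $\operatorname{dist}(p,\Gamma)\to0$.*

b) *$\Delta(p,q)\ge\frac14|p-q|^2$ for all $p,q\in X$.*

c) *For every $q\in X$ there are $r,C>0$ such that $\Delta(p,q)\ge r|\nabla u(p)|-C$ for all $p\in X$.*

d) *$u^i\in W^{1,1}(\Omega)$ for $i\ne7$, while $u^7=\psi(x)1_{\{y>0\}}$ with $0\le\psi\in C_c^\infty((-1,1)^{n-1})$ and $\psi\not\equiv0$.*

e) *$\sigma^7\cdot e=-y^4-\operatorname{dist}(x,[-1,1]^{n-1})$.*

We first describe the construction informally. The main task is to make $E$ blow up along a hypersurface while $\sigma$ stays bounded. Take a planar component $Z(x_1)$ of constant speed $k$, with a stress parallel to $Z'$. It carries energy $k$ in a thin layer around $\Gamma$, and its gap is almost non-negative. Corrugating the curve, as in Nash [18], raises the speed with an arbitrarily small displacement. Two planar components take turns: one carries the energy while the other is unloaded and corrugated.

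The faster curve interacts with the earlier stresses and produces large negative terms in the gap. A scalar component $w$, very steep in very thin layers, compensates for them. A quadratic component absorbs the remaining small errors. The last two components carry the jump.

A *box* is a set $B=[-1-a,1+a]^{n-1}\times[-d,d]$ with $0<a,d\le1$. We denote by $B^-$ the box with parameters $a/2$ and $d/2$. For a scalar or $\mathbb R^2$-valued function $\Phi$, the field

$$\nabla^\perp\Phi=\partial_y\Phi\otimes e_1-\partial_1\Phi\otimes e$$

is divergence free.

**Lemma 4.3.** *Let $B$ be a box and $0<\varepsilon<1$.*

i) *There is $g\in C_c^\infty(\operatorname{int}B^-)$ that equals $y$ on some box and satisfies*
$$-\varepsilon\le\partial_yg\le1,\qquad|g|+|\nabla_xg|\le\varepsilon .$$
*We call $g$ an $\varepsilon$-ramp in $B$, and that box its core.*

ii) *There is $\Phi\in C_c^\infty(\operatorname{int}B)$ that equals $x_1$ on some box and satisfies $\partial_1\Phi\le1$.*

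iii) *Every smooth $Z:[-2,2]\to\mathbb R^2$ with $|Z'|\le k$ is a uniform limit of smooth curves of constant speed $k$.*

*Proof.* Let $\chi\in C_c^\infty(\operatorname{int}B^-)$ equal $1$ on a box. We take it to be a product of even one-variable cut-offs with values in $[0,1]$, each non-increasing on $[0,\infty)$.

For i), take $g=\chi\,b(y)$, where $b$ is smooth and odd, $0\le b'\le1$, $b(y)=y$ near $0$, and $\sup|b|$ is small. For ii), take $\Phi=\chi x_1$.

For iii), note that $Z'$ is a weak\* limit of step functions with values on the circle of radius $k$. Approximate their angles in $L^1$ by smooth functions, and integrate. $\square$

*Proof of Proposition 4.2.* We take $N=8$. Any further components of $u$ and rows of $\sigma$ are set equal to zero.

*Step 1: the building blocks.* Set $Z_{-1}=Z_0=0$ and $\zeta_{-1}=\zeta_0=0$. At stage $k\ge1$ we construct boxes

$$B_{k-1}\supset P_k\supset Q_k\supset R_k\supset S_k\supset B_k$$

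and use four parameters $\varepsilon_k,\varepsilon_k',\varepsilon_k'',\eta_k\in(0,1)$.

1. If $k\ge3$, let $\tilde g_{k-2}$ be an $\eta_{k-2}$-ramp in $B_{k-1}$, with core $P_k$. If $k\le2$, let $P_k=B_{k-1}^-$.

2. Take $\Phi_k$ from Lemma 4.3 ii) for the box $P_k$, equal to $x_1$ on a box $Q_k$. Put $s_k=-\varepsilon_k\nabla^\perp\Phi_k$. Then $s_k=\varepsilon_ke$ on $Q_k$, $s_k=0$ outside $P_k$, and $s_k\cdot e\le\varepsilon_k$ everywhere.

3. Put $M_k=12k/\varepsilon_k$. Let $w_k$ be $M_k$ times an $\varepsilon'_k$-ramp in $Q_k$, with core $R_k$.

4. Take $\chi_k\in C_c^\infty(\operatorname{int}R_k,[0,1])$ equal to $1$ on a box $S_k$. Choose a smooth curve $Z_k(x_1)$ with $|Z_k'|=k$ and $\|\nabla\chi_k\|_\infty\|Z_k-Z_{k-2}\|_\infty\le\varepsilon_k''$. Put
$$t_k=Z_k'/k,\qquad\zeta_k=\zeta_{k-2}+\chi_k(Z_k-Z_{k-2}).$$

5. Let $g_k$ be an $\eta_k$-ramp in $S_k$, with core $B_k$.

Each parameter is chosen at the moment it is first used. Below we impose finitely many smallness conditions on it, and these involve only objects already constructed at that moment. The boxes $B_k$ decrease to $\Gamma$.

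By induction, $\zeta_k=Z_k$ on $S_k$, and

$$|\partial_1\zeta_k|\le k+\varepsilon_k'',\qquad|\nabla(\zeta_k-\zeta_{k-2})|\le2k\,1_{R_k}.\tag{4.1}$$

Put $W_k=(\partial_yw_k)^+$, so that $W_k=M_k$ on $R_k$. Put also

$$m_k=\sum_{j<k}M_j,\qquad G_k=g_k-\tilde g_k,\qquad\sigma_k=\nabla^\perp(G_kt_k).$$

The function $\tilde g_k$ is supported in $B_{k+1}$, where $g_k=y$. Therefore

$$\begin{gathered}\operatorname{supp}G_k\subset S_k^-,\qquad G_k=0\ \text{ on }P_{k+2},\qquad|G_k|+|\nabla_xG_k|\le2\eta_k,\\-\eta_k\le\partial_yG_k\le2,\qquad\partial_yG_k=1\ \text{ on }B_k\setminus B_{k+1}.\end{gathered}\tag{4.2}$$

We take $\varepsilon_k$, $\varepsilon_k'$ and $\eta_k$ so small that

$$(1+m_k)|s_k|\le2^{-k},\qquad|\nabla w_k-W_ke|\le2^{-k},\qquad k\eta_k\le2^{-k},\qquad|\sigma_k|\le3.\tag{4.3}$$

By (4.2), at each point at most one of the $\sigma_k$ of a given parity is non-zero.

*Step 2: definition of $u$, $\sigma$ and $E$.* Let $\psi$ be as in d), and let $\rho=4x_1y^3e_1-y^4e$. Define $u$ and $\sigma$ by the following table.

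| components | $u$ | $\sigma$ |
|---|---|---|
| 1 | $\frac12\big(x\cdot x-\frac{y^2}{n-1}\big)$ | $(x,-(n-1)y)$ |
| 2 | $\sum_kw_k$ | $\sum_ks_k$ |
| 3, 4 | $\sum_{k\text{ odd}}(\zeta_k-\zeta_{k-2})$ | $\sum_{k\text{ odd}}\sigma_k$ |
| 5, 6 | $\sum_{k\text{ even}}(\zeta_k-\zeta_{k-2})$ | $\sum_{k\text{ even}}\sigma_k$ |
| 7 | $\psi(x)1_{\{y>0\}}$ | $\rho-\operatorname{dist}(x,[-1,1]^{n-1})\,e$ |
| 8 | $\psi(x)$ | $-\rho\,1_{\{y>0\}}$ |

Set

$$E(p)=3+\tfrac12|p|^2+\sum_km_k\,s_k(p)\cdot e+\sum_kk\,\partial_yG_k(p).$$

All sums run over $k\ge1$ and are locally finite in $X$. The partial sums in rows 2 to 6 of $\sigma$ are smooth, divergence free and uniformly bounded. Rows 1, 7 and 8 are divergence free as well; for row 8, note that $\rho=0$ on $\{y=0\}$. Thus $\sigma$ is bounded and $\operatorname{div}\sigma=0$ in $\Omega$.

By (4.2) and (4.3), $E\ge1$ on $X$ and $E\ge k$ on $B_k\setminus B_{k+1}$. This proves a). Property e) is immediate.

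Since $w_k$ has compact support, $\int W_k=\int(\partial_yw_k)^-\le2^{-k}|\Omega|$. By (4.1) and (4.3),

$$|\nabla w_k|+|\nabla(\zeta_k-\zeta_{k-2})|\le2W_k+2^{-k}.\tag{4.4}$$

So the series defining $u^2,\dots,u^6$ converge in $W_0^{1,1}(\Omega)$. This proves d).

*Step 3: estimate of the gap.* The first component, together with the term $\frac12|p|^2$ of $E$, contributes exactly $\frac12|p-q|^2$ to $\Delta$.

Write $p=(x,y)$ and $q=(x',y')$. Components 7 and 8 contribute

$$-4\,\partial_1\psi(x)\,x_1'\,y'^3\big(1_{\{y>0\}}-1_{\{y'>0\}}\big).$$

This vanishes unless $|y'|\le|p-q|$. After multiplying $\psi$ by a small constant, it is at least $-\frac18|p-q|^2$.

Call a term of index $k$ *harmless* if it is at least $-2^{-k-5}|p-q|^2$. A term that vanishes for $|p-q|<r$ and is everywhere at least $-2^{-k-5}r^2$ is harmless.

Component 2, together with the first series in $E$, contributes $\sum_k(\mathrm I_k+\mathrm{II}_k)$, where

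$$\mathrm I_k=\Big(m_ke-\sum_{j<k}\nabla w_j(p)\Big)\cdot\big(s_k(q)-s_k(p)\big),\qquad\mathrm{II}_k=\nabla w_k(p)\cdot\sum_{j\le k}\big(\varepsilon_je-s_j(q)\big).$$

Here we used that $s_j=\varepsilon_je$ on $\operatorname{supp}w_k$ for $j\le k$.

We have $\mathrm I_1=0$. For $k\ge2$, the term $\mathrm I_k$ vanishes unless $p\notin R_{k-1}$ and $q\in P_k$. Since $P_k\subset\operatorname{int}R_{k-1}$, it is harmless for small $\varepsilon_k$.

Next put $d_k(q)=\sum_{j\le k}(\varepsilon_j-s_j(q)\cdot e)$. Each summand is non-negative, so

$$d_k\ge0,\qquad d_k(q)\ge\varepsilon_j\quad\text{if }j\le k\text{ and }q\notin P_j.\tag{4.5}$$

The difference $\mathrm{II}_k-W_k(p)d_k(q)$ vanishes unless $p\in Q_k^-$ and $q\notin Q_k$. Its size is $O(M_k\varepsilon_k')$. Hence it is harmless for small $\varepsilon_k'$.

We turn to components 3 to 6. Wherever $\sigma_k\ne0$, the planar component with the parity of $k$ coincides locally with $Z_k$. Its gradient therefore pairs with $\sigma_k$, at the same point, to give $k\,\partial_yG_k$. So these components, together with the second series in $E$, contribute $\sum_k(\mathrm{III}_k+\mathrm{IV}_k)$, where

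$$\begin{aligned}\mathrm{III}_k&=k\,\partial_yG_k(q)-\nabla\zeta_k(p)\cdot\sigma_k(q)\\&=\partial_yG_k(q)\big(k-\partial_1\zeta_k(p)\cdot t_k(x_1')\big)+\partial_y\zeta_k(p)\cdot\partial_1(G_kt_k)(q),\\[1mm]\mathrm{IV}_k&=-\nabla(\zeta_k-\zeta_{k-2})(p)\cdot\sum_{j<k,\ j\equiv k\ (\mathrm{mod}\ 2)}\sigma_j(q).\end{aligned}$$

The term $\mathrm{III}_k$ vanishes unless $q\in S_k^-$. If $p\in S_k$, then

$$\mathrm{III}_k=\tfrac k2\,\partial_yG_k(q)\,|t_k(x_1)-t_k(x_1')|^2\ge-\tfrac k2\eta_k\|t_k'\|_\infty^2|p-q|^2 .$$

If $p\notin S_k$, then $|p-q|\ge\operatorname{dist}(S_k^-,\partial S_k)$, and (4.1) and (4.2) give

$$\mathrm{III}_k\ge-2\varepsilon_k''-(2k+1)\eta_k-2\eta_k\|\partial_y\zeta_k\|_\infty\big(1+\|t_k'\|_\infty\big).$$

The box $S_k$ is fixed before $\varepsilon_k''$, and the curve $Z_k$ before $\eta_k$. Thus $\mathrm{III}_k$ is harmless if first $\varepsilon''_k$ and then $\eta_k$ are chosen small.

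Finally, $\mathrm{IV}_k$ vanishes unless $p\in R_k$ and $q\notin P_k$. For such a pair, $|\mathrm{IV}_k|\le6k$, while $W_k(p)d_k(q)\ge M_k\varepsilon_k=12k$. Hence $\mathrm{IV}_k\ge-\frac12W_k(p)d_k(q)$ for all $p$ and $q$.

The three families of harmless terms add up to at least $-\frac18|p-q|^2$. We conclude that

$$\Delta(p,q)\ge\tfrac14|p-q|^2+\tfrac12\sum_kW_k(p)\,d_k(q).$$

This proves b).

Given $q\in X$, choose $j$ with $q\notin P_j$. By (4.5), $\Delta(p,q)\ge\frac12\varepsilon_j\sum_{k\ge j}W_k(p)$. By (4.4), $|\nabla u(p)|\le C_j+2\sum_{k\ge j}W_k(p)$. These two inequalities prove c). $\square$

*Proof of Theorem 4.1.* Let $u,\sigma,E$ be given by Proposition 4.2.

*Step 1: a convex function with the prescribed gradient.* For $\tau\in\mathbb M$ put

$$H_0(\tau)=\sup_{p\in X}\big\{E(p)+\nabla u(p)\cdot(\tau-\sigma(p))\big\}.$$

This function is convex and lower semicontinuous. For $q\in X$ and $\eta\in\mathbb M$,

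$$H_0(\sigma(q)+\eta)-E(q)-\nabla u(q)\cdot\eta=\sup_{p\in X}\big\{(\nabla u(p)-\nabla u(q))\cdot\eta-\Delta(p,q)\big\}\ge0 .$$

Fix a small $r>0$. By b) and c), there is $c>0$ such that $\Delta(p,q)\ge c(1+|\nabla u(p)|)$ whenever $|p-q|\ge r$. For small $\eta$ these points give non-positive terms in the supremum. The other points give at most $|\eta|\sup_{|p-q|<r}|\nabla u(p)-\nabla u(q)|$.

Since $r$ is arbitrary, $H_0$ is finite near $\sigma(q)$ and differentiable at $\sigma(q)$, with

$$H_0(\sigma(q))=E(q),\qquad\nabla H_0(\sigma(q))=\nabla u(q).$$

*Step 2: the integrand.* Let $U$ be the interior of

$$\{\tau\in\mathbb M:\ H_0(\tau)<\infty,\ \ \tau^7\cdot e<0,\ \ |\tau|<1+\sup|\sigma|\}.$$

It is a bounded open convex set. By Step 1 and e), it contains $\sigma(X)$. Fix $\tau_0\in U$ and let $\gamma$ be the gauge of $U$ centred at $\tau_0$, so that $U=\{\gamma<1\}$.

By a), each set $\{E\le k\}$ is a compact subset of $X$. Choose numbers $a_k<1$ with $a_k\uparrow1$ and $\gamma\circ\sigma\le a_k$ on $\{E\le k\}$. Put

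$$H_1(\tau)=\sup_{k\ge1}\ k\,\frac{\gamma(\tau)-a_k}{1-a_k}.$$

At a point of $U$ only finitely many terms are positive. Outside $U$ we have $H_1=\infty$. At $\tau=\sigma(q)$, the $k$-th term is non-positive if $E(q)\le k$, and is less than $k<E(q)$ otherwise. Thus $H_1(\sigma(q))<E(q)$.

The function $H=\max\{H_0,H_1\}$ is therefore convex and lower semicontinuous, has domain $U$, and coincides with $H_0$ near each $\sigma(q)$. Define $L=H^*$. Then $L^*=H$ and

$$L^*(\sigma(q))=E(q),\qquad\partial L^*(\sigma(q))=\{\nabla u(q)\}\qquad(q\in X).\tag{4.6}$$

Since $U$ is bounded and $H$ is bounded near $\tau_0$, the function $L(\xi)-\tau_0\cdot\xi$ satisfies (2.1). It satisfies (GA) by Lemma 2.1. Subtracting a linear function changes $F$ only by a constant on a Dirichlet class. So it suffices to prove non-existence for $L$ itself.

Let $J$ be the matrix whose seventh row is $e$ and whose other rows vanish. Since $\tau\cdot J<0$ on $U$,

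$$L(\xi+tJ)\le L(\xi)\qquad(t\ge0).\tag{4.7}$$

*Step 3: the infimum is not attained.* Choose $\varphi\in C_c^\infty(\mathbb R^n,\mathbb R^N)$ that equals $u$ in a neighbourhood of $\partial\Omega$ in $\overline\Omega$. By (4.6), $E=\sigma\cdot\nabla u-L(\nabla u)$ is integrable. Since $\sigma$ is bounded and divergence free, every $v\in\varphi+W^{1,1}_0$ satisfies

$$F(v)=m_0+\int_\Omega D(\nabla v,\sigma)\,dp,\qquad m_0=\int_\Omega(\sigma\cdot\nabla\varphi-E)\,dp .$$

For small $\varepsilon>0$, obtain $u_\varepsilon$ from $u$ by replacing $u^7$ with $\psi(x)\min\{1,y^+/\varepsilon\}$. By d), $u_\varepsilon\in\varphi+W_0^{1,1}$. Outside the slab $[-1,1]^{n-1}\times[0,\varepsilon]$ we have $D(\nabla u_\varepsilon,\sigma)=0$. Inside it,

$$\nabla u_\varepsilon=\nabla u+\varepsilon^{-1}\psi J+O(1).$$

There (4.7) and e) give $D(\nabla u_\varepsilon,\sigma)\le C+\varepsilon^{-1}\psi\,y^4\le C'$. Hence $F(u_\varepsilon)\to m_0$, and the infimum in (P) is $m_0$.

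Suppose that $v$ solves (P). Then $D(\nabla v,\sigma)=0$ a.e., so $\nabla v=\nabla u$ a.e. by (4.6). In particular $\partial_yv^7=0$ a.e. in $\Omega$. Thus $v^7$ is constant on almost every vertical chord of $\Omega$. But its trace is $0$ at the lower end of the chord through $(x,0)$ and $\psi(x)$ at the upper end. Since $\psi\not\equiv0$, this is impossible. $\square$
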